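# Consensus Time under Output Saturations: The Exact Price of Unequal Saturation Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the standard consensus algorithm under output saturations with a time-optimal planner, which knows the initial state and may give each agent any output within its saturation level. The agents are single integrators on a fixed, connected, undirected graph. For homogeneous levels, the algorithm loses at most an additive time that does not depend on the initial state. For heterogeneous levels of ratio at most $\kappa$, and large initial states in the domain of attraction, the worst-case slowdown over all graphs is exactly $2\sqrt\kappa-1$. We then let each agent clip its output to a lower level, which depends only on its own level and on the range of possible levels. Clipping improves the worst case if and only if $\kappa>4$, and the best worst-case slowdown is then of order $\sqrt{\log\kappa}\;2^{\sqrt{2\log_2\kappa}}$. These slowdowns are unchanged for strongly connected directed graphs.

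## I. INTRODUCTION

Agents that seek agreement usually measure their states with sensors of limited range. For $N$ single integrators with states $x_i$, outputs $y_i$ and saturation levels $s_i>0$, the standard consensus algorithm becomes

$$\dot x_i=\sum_{j=1}^N\alpha_{ij}(y_j-y_i),\qquad y_i=\mathrm{sat}_i(x_i):=\mathrm{sign}(x_i)\min\{|x_i|,s_i\}.\tag{1}$$

Lim and Ahn [1] found its domain of attraction. On a connected undirected graph, agents that initially disagree reach consensus exactly when their average lies within the smallest saturation level. Directed graphs are treated in [1], [2], and the speed of convergence is left open in [1]. Recently, convergence to a point was proved in [3] for general monotone nonlinearities on undirected graphs, with an explicit limit when they are invertible.

Exact settling times are known for related discontinuous protocols. Cortés [4] showed that $\dot w=-\mathrm{sign}(Lw)$, where $L$ is the Laplacian, reaches agreement in a time equal to half the initial range. This is the closest earlier result, and it is the relay analogue of our theorem for equal levels. The worst settling time of an edgewise signum protocol is found in [5], and a time-optimal meeting point is computed by distributed optimization in [6].

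By [1], the larger saturation levels have no influence on *whether* consensus is reached. They do determine how fast it could be reached. This paper asks how well (1) uses them: *how much slower is (1) than the best choice of outputs within the same limits, and can it help to use less than the full sensor range?* To our knowledge, neither question has been studied.

There are three contributions, each for fixed, connected, undirected graphs.

First, for equal levels, (1) is time-optimal up to an additive term that is uniform over all initial states. This includes the states from which consensus fails, and for those we identify the limit.

Second, for any finite set of levels, we find the exact worst-case slowdown for large initial states in the domain of attraction. Its supremum over levels of ratio at most $\kappa$ is $2\sqrt\kappa-1$.

Third, we find the best worst-case slowdown obtainable when each level is lowered by a common rule. It is $\kappa^{o(1)}$, so that worse sensors can accelerate consensus by an unbounded factor. Other slower-is-faster effects in consensus arise from removing edges under delays [7], [8]. Here the graph is unchanged and there are no delays.

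Section II formulates the problem. Sections III and IV treat homogeneous and heterogeneous agents. Section V gives extensions, Section VI gives examples, and Section VII concludes. The worst-case networks are constructed in the Appendix.

## II. PROBLEM STATEMENT AND PRELIMINARIES

### A. Graph Theory

Until Section V, the graph has $N\ge2$ nodes, has weights $\alpha_{ij}=\alpha_{ji}\ge0$, and is connected. Its Laplacian is given by $(Lv)_i=\sum_j\alpha_{ij}(v_i-v_j)$. We often use the *maximum principle*: $(Lv)_i\ge0$ if $v$ is maximal at $i$. We write

$$\mathrm{osc}(v)=\max_iv_i-\min_iv_i,\qquad d=\max_i\sum_j\alpha_{ij},\qquad a^+=\max\{a,0\}.$$

Let $G$ be the pseudoinverse of $L$, so that $LG=GL=I-\frac1N\mathbf 1\mathbf 1^T$. Define

$$g_{ij}=N\Big(\max_{k,l}G_{kl}-G_{ij}\Big),\qquad H=\max_{i,j}g_{ij},\qquad h^j_i=g_{ij}-g_{jj}.$$

Then $g_{ij}=g_{ji}\ge 0$, and

$$(Lh^j)_i=1\ \ (i\ne j),\qquad h^j_j=0,\qquad 0\le h^j_i\le H.\tag{2}$$

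The lower bound holds because $h^j$ can be minimal only at $j$. The number $h^j_i$ is the mean hitting time of $j$ from $i$ for the random walk with rates $\alpha_{ij}$. Since $G$ is positive semidefinite, $H\le2N\max_jG_{jj}\le2N/\lambda_2(L)$. Moreover,

$$\|Lv\|_\infty\le d\,\mathrm{osc}(v),\qquad \mathrm{osc}(v)\le H\|Lv\|_\infty,\tag{3}$$

where the second bound follows from $v_i-v_j=\sum_k(G_{ik}-G_{jk})(Lv)_k$.

### B. Problem Formulation

A *network* is a graph together with its levels, whose extreme values are $s_{\min}$ and $s_{\max}$. The average $c$ of the initial state $x_0$ is invariant under (1). The domain of attraction found in [1] is

$$\mathcal X=\{x_0\in\mathbf R^N:|c|\le s_{\min}\}.$$

A tolerance $\epsilon>0$ is fixed throughout.

**Definition 2.1.** If the solution of (1) converges to $x^\infty$, its *settling time* $T_\epsilon(x_0)$ is the least $T\ge0$ such that $\|x(t)-x^\infty\|_\infty\le\epsilon$ for all $t\ge T$. The *minimum time* $T^*(x_0)$ is the least time in which a measurable signal with $|u_i(t)|\le s_i$ can steer $\dot x=-Lu$ from $x_0$ to an equilibrium of (1). The *slowdown* of the network is

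$$\limsup_{x_0\in\mathcal X,\ \|x_0\|\to\infty}\frac{T_\epsilon(x_0)}{T^*(x_0)}.$$

Our comparison arguments use the following standard fact.

**Lemma 2.1.** *Let $V$ be the maximum of finitely many Lipschitz functions on an interval, and let $\beta\ge0$. Suppose that, at almost every time when $V>0$, some function attaining the maximum has derivative at most $-\beta$. Then $V(t+\tau)\le(V(t)-\beta\tau)^+$ for $\tau\ge0$.*

*Proof:* Almost everywhere, $V$ and all the functions are differentiable. At such a time, if $f$ attains the maximum, then $V-f$ has a minimum, so $\dot V=\dot f$. Thus $\dot V\le-\beta$ almost everywhere on $\{V>0\}$, and the claim follows by integration. ∎

For $x_0\in\mathcal X$, choose $w(0)$ with $Lw(0)=x_0-c\mathbf 1$, and let $\dot w=-y$. Then

$$x=c\mathbf 1+Lw,\qquad \dot w_i=-\mathrm{sat}_i\big(c+(Lw)_i\big).\tag{4}$$

This change of variables is known; see [3], [9]. We call $w$ the *potential* and put $D(t)=\mathrm{osc}(w(t))$.

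**Lemma 2.2.** *For $x_0\in\mathcal X$, the function $D$ is nonincreasing, and*

$$T^*(x_0)=\max_{i,j}\frac{w_i(0)-w_j(0)}{s_i+s_j}.\tag{5}$$

*After a constant is added to $w$, we have $|w_i(0)|\le s_iT^*$ for all $i$.*

*Proof:* Since $|c|\le s_{\min}$, we have $y_i\ge c$ where $w$ is maximal and $y_j\le c$ where $w$ is minimal. Lemma 2.1 shows that $D$ is nonincreasing.

By [1], the only equilibrium with average $c$ is $c\mathbf 1$. A signal $u$ reaches it at time $T$ exactly when $w(0)-\int_0^Tu\,dt$ is a multiple of $\mathbf 1$. Such a signal exists exactly when the intervals $[w_i(0)-s_iT,\,w_i(0)+s_iT]$ have a common point, that is, when they meet pairwise. This gives (5). For the last claim, translate the common point to zero. ∎

## III. HOMOGENEOUS AGENTS

We begin with an estimate that holds for arbitrary levels. It uses $g_{ij}$ as a two-point barrier, an idea taken from the study of meeting times of random walks by Coppersmith, Tetali and Winkler [10]. Put

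$$E_\epsilon=eH\Big\lceil\big(\ln(2s_{\min}dH/\epsilon)\big)^+\Big\rceil .$$

**Lemma 3.1.** *Let $x_0\in\mathcal X$. For $t,\tau\ge0$ and $0\le\beta\le2s_{\min}$,*

$$D(t+\tau)\le(D(t)-\beta\tau)^++\beta H.\tag{6}$$

*Consequently, for every $t\ge0$,*

$$T_\epsilon\le t+\frac{D(t)}{2s_{\min}}+E_\epsilon.\tag{7}$$

*Proof:* Let $V=\max_{i,j}(w_i-w_j-\beta g_{ij})$, so that $V\le D\le V+\beta H$. If $V>0$, a maximizing pair has $i\ne j$. Since $g$ is symmetric, $w-\beta h^j$ is maximal at $i$ and $w+\beta h^i$ is minimal at $j$. By (2) and the maximum principle, $x_i\ge c+\beta$ and $x_j\le c-\beta$. Hence

$$y_i-y_j\ge\min\{\beta,s_{\min}-c\}+\min\{\beta,s_{\min}+c\}\ge\beta.$$

Lemma 2.1 gives (6).

Taking $\beta=2s_{\min}$ shows that $D\le2s_{\min}H$ from time $t+D(t)/(2s_{\min})$ on. After that, the choice $\beta=D/(eH)$ shows that $D$ shrinks by a factor of at least $e$ in each period of length $eH$. Thus $D\le\epsilon/d$ after a further time $E_\epsilon$, and (3) gives (7). ∎

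Now let $s_i=s$ for all $i$. To describe the limit when $c>s$, consider

$$\mathcal U=\{U\in\mathbf R^N:U\ge0,\ x_0+LU\ge s\mathbf 1\}.$$

The next lemma, and its use below, adapt the least action principle of the divisible sandpile [11].

**Lemma 3.2.** *If $c>s$, then $\mathcal U$ has a least element $U^*$. Moreover, $(x_0+LU^*)_i=s$ whenever $U_i^*>0$, and $U^*_j=0$ for some $j$.*

*Proof:* The set $\mathcal U$ is closed and contains $-Gx_0+C\mathbf 1$ for large $C$. It is closed under componentwise minima, because the off-diagonal entries of $L$ are nonpositive. A minimizer of $\mathbf 1^TU$ is therefore a least element. If $U^*_i>0$ and $(x_0+LU^*)_i>s$, then $U^*_i$ could be lowered within $\mathcal U$, which is impossible. Finally, $x_0+LU^*$ has average $c$, so one of its entries exceeds $s$. ∎

**Theorem 3.1.** *Suppose the graph is undirected and connected, and $s_i=s$ for all $i$.*

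*1) For every $x_0\in\mathbf R^N$, the solution converges and*

$$T^*(x_0)-\frac{\epsilon H}{2s}\le T_\epsilon(x_0)\le T^*(x_0)+E_\epsilon.\tag{8}$$

*2) If $c>s$, then $x^\infty=x_0+LU^*$ and $T^*=\max_iU^*_i/(2s)$. The case $c<-s$ follows by a change of sign.*

*3) On every such graph, some $x_0\in\mathcal X$ satisfies $T_\epsilon\ge T^*+\frac H2\big(\ln\frac s\epsilon-\frac12\big)$ for all $\epsilon\le s/2$.*

*Proof:* We prove 1) and 2) in two cases, and then prove 3).

*Case $|c|\le s$.* By (5), $D(0)=2sT^*$, so (7) gives the upper bound. The function $D$ decreases at rate at most $2s$, and $D(T_\epsilon)\le\epsilon H$ by (3). This gives the lower bound.

*Case $c>s$.* A state with average $c$ is an equilibrium exactly when $x\ge s\mathbf 1$. If a signal $u$ reaches such a state at time $T$, then $U=\int_0^T(s\mathbf 1-u)\,dt$ belongs to $\mathcal U$. Hence $\max_iU^*_i\le2sT$. Equality is attained by the constant signal $u=s\mathbf 1-U^*/T$, or by $T=0$ if $U^*=0$. This proves the formula for $T^*$.

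Put $\hat x=x_0+LU^*$ and $v(t)=U^*-\int_0^t(s\mathbf 1-y)\,d\tau$. Then $x=\hat x-Lv$ and $-2s\le\dot v_i\le0$. Where $v$ is minimal, $x_i\ge\hat x_i\ge s$, so $\dot v_i=0$. Lemma 2.1 therefore gives $0\le v\le U^*$. Choose $j$ with $U^*_j=0$. Then $v_j\equiv0$ and $\mathrm{osc}(v)=\max_iv_i$.

For $0\le\beta\le2s$, let $V=\max_i(v_i-\beta h^j_i)$. If $V>0$, a maximizer has $U^*_i>0$, so $i\ne j$ and $\hat x_i=s$. By the maximum principle, $x_i\le s-\beta$, and thus $\dot v_i\le-\beta$. It follows that $\mathrm{osc}(v)$ satisfies (6). It also starts at $2sT^*$ and decreases at rate at most $2s$. The arguments for (7) and for the first case now give $x\to\hat x$ and (8).

*Proof of 3).* Choose $j$ maximizing $G_{jj}$. Let $\mu>0$ be the least eigenvalue of $L$ with row and column $j$ deleted. Take a nonnegative eigenvector $v$, extend it by $v_j=0$, and scale it so that $\mu\max_iv_i=s$. Then $x(t)=s\mathbf 1-e^{-\mu t}Lv$ has output $y=s\mathbf 1-\mu e^{-\mu t}v$, and hence solves (1). For this solution, $T^*=1/(2\mu)$ and $T_\epsilon\ge\mu^{-1}\ln(s/\epsilon)$. The Rayleigh quotient of $h^j$ gives

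$$\mu\le\frac{\sum_ih^j_i}{\sum_i(h^j_i)^2}\le\frac N{\sum_ih^j_i}=\frac1{NG_{jj}}\le\frac2H,$$

and 3) follows. ∎

## IV. HETEROGENEOUS AGENTS

With unequal levels, the components of the potential have different speeds. A fast agent can draw a slower one away from the eventual meeting point. While the slower agent returns, it can draw away a third, and so on. We show that this is the worst possible behavior.

### A. Standard Algorithm

A *profile* $(r,\sigma)$ consists of speeds $\sigma_1>\dots>\sigma_m>0$ and radii $r_1\ge\dots\ge r_m>0$. Define

$$t_1=0,\qquad A_k=\frac{r_k}{\sigma_k}+2t_k,\qquad t_{k+1}=\frac{\sigma_kA_k-r_{k+1}}{\sigma_k+\sigma_{k+1}}.$$

Since $\sigma_kA_k-r_{k+1}\ge2\sigma_kt_k$, the times $t_k$ are nondecreasing. For $k\ge2$,

$$\sigma_{k-1}(A_{k-1}-t_k)=r_k+\sigma_kt_k=\sigma_k(A_k-t_k).\tag{9}$$

In words, point $k$ moves outward from $r_k$ until it meets point $k-1$ at time $t_k$. It then turns, and reaches the origin at time $A_k$. With $\theta(q)=(q-1)/(q+1)$, eliminating $t_k$ gives

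$$A_1=\frac{r_1}{\sigma_1},\qquad A_k=A_{k-1}+\theta\Big(\frac{\sigma_{k-1}}{\sigma_k}\Big)\Big(A_{k-1}+\frac{r_k}{\sigma_k}\Big).\tag{10}$$

Thus $A_k$ increases with $k$, and $A(r,\sigma):=A_m$ is linear in $r$ with positive coefficients.

**Lemma 4.1.** *Suppose each $s_i$ is one of the $\sigma_k$, and $s_{\min}=\sigma_m$. Let $x_0\in\mathcal X$, and suppose $|w_i(0)|\le r_k$ whenever $s_i=\sigma_k$. Then*

$$T_\epsilon\le A(r,\sigma)+2H\sigma_1/\sigma_m+E_\epsilon.$$

*Proof:* We claim that

$$D(t_m)\le2\sigma_m(A_m-t_m)+4\sigma_1H.\tag{11}$$

The lemma then follows from (7) with $t=t_m$.

The claim is clear for $m=1$. Otherwise, put $\ell(t)=\sigma_k(A_k-t)$ on $[t_k,t_{k+1}]$ for $k<m$. By (9), $\ell$ is continuous, $\ell(0)=r_1$, and $\ell(t_m)=\sigma_m(A_m-t_m)$. On $[t_k,t_{k+1}]$, the bound $|\dot w_i|\le s_i$ gives

$$|w_i(t)|\le r_{k+1}+\sigma_{k+1}t_{k+1}\le\ell(t)\qquad\text{whenever }s_i<\sigma_k.\tag{12}$$

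Fix an agent $j$ with $s_j=\sigma_m$, and let

$$V=\max_i\big(w_i-2\sigma_1h^j_i-\ell\big).$$

Then $V(0)\le0$. Suppose $V(t)>0$ with $t\in(t_k,t_{k+1})$, and let $i$ be a maximizer. By (12), $s_i\ge\sigma_k$, so $i\ne j$. The maximum principle gives $x_i\ge c+2\sigma_1\ge s_i$. Therefore $\dot w_i=-s_i\le-\sigma_k=\dot\ell$.

Lemma 2.1 now gives $V(t_m)\le0$. The same argument applies to $-w$. Hence $|w_i(t_m)|\le\ell(t_m)+2\sigma_1H$ for all $i$, which proves (11). ∎

The converse is proved in the Appendix.

**Lemma 4.2.** *For every profile and every $\delta>0$, there exist a connected undirected graph, a partition of its nodes into $m$ classes, and a vector $\omega$ taking exactly the two values $\pm r_k$ on class $k$, with the following property. If class $k$ has level $\sigma_k$, then*

$$T_\epsilon(\Lambda L\omega)\ge\Lambda\big(A(r,\sigma)-\delta\big)$$

*for all sufficiently large $\Lambda$. The graph can be a weighted path with $2m$ nodes, or a graph with unit weights.*

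**Theorem 4.1.** *Consider connected undirected networks whose distinct levels are $\sigma_1>\dots>\sigma_m$, with any number of agents at each level. Let*

$$\rho=2\prod_{k=1}^{m-1}\frac{2\sigma_k}{\sigma_k+\sigma_{k+1}}-1.\tag{13}$$

*1) For every such network and every $x_0\in\mathcal X$,*

$$T_\epsilon(x_0)\le\rho\,T^*(x_0)+2H\sigma_1/\sigma_m+E_\epsilon.$$

*2) The supremum of the slowdown over these networks is $\rho$.*

*3) The supremum over all networks with $s_{\max}/s_{\min}\le\kappa$ is $2\sqrt\kappa-1$. The supremum over all networks with $m$ distinct levels is $2^m-1$.*

*Proof:* For $r=\sigma$, (10) reads $A_1=1$ and

$$A_k+1=\frac{2\sigma_{k-1}}{\sigma_{k-1}+\sigma_k}(A_{k-1}+1).$$

Hence $A(\sigma,\sigma)=\rho$.

1) The case $T^*=0$ is trivial. Otherwise, by Lemma 2.2, Lemma 4.1 applies with $r=T^*\sigma$.

2) Apply Lemma 4.2 with $r=\sigma$. The state $\Lambda L\omega$ has zero average, and its minimum time is $\Lambda$ by (5).

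3) Each factor in (13) is at most $\sqrt{\sigma_k/\sigma_{k+1}}$, by the arithmetic–geometric mean inequality. Thus $\rho\le2\sqrt\kappa-1$. For geometric levels with ratio $q=\kappa^{1/(m-1)}$, the product is $(2q/(q+1))^{m-1}$, which tends to $\sqrt\kappa$ as $m\to\infty$. Finally, each factor is less than $2$ and tends to $2$ as $\sigma_k/\sigma_{k+1}\to\infty$. ∎

### B. Clipped Outputs

Two levels never cause a slowdown above $3$, however far apart they are. A large slowdown requires many intermediate levels, which suggests removing some of them.

Normalize the possible levels to $[1,\kappa]$, with $\kappa>1$. A *clipping rule* is any map $\phi:[1,\kappa]\to[1,\kappa]$ with $\phi(s)\le s$. Agent $i$ clips its output to $[-\phi(s_i),\phi(s_i)]$, which needs no knowledge of the graph or of the other agents. The result is (1) with levels $\phi(s_i)$, and we denote its settling time by $T^\phi_\epsilon$. Consensus is still reached whenever $|c|\le1$.

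The planner keeps the **original** levels. Define

$$R(\phi)=\sup_{\text{networks}}\ \limsup_{|c|\le1,\ \|x_0\|\to\infty}\frac{T^\phi_\epsilon(x_0)}{T^*(x_0)},\qquad R^*(\kappa)=\inf_\phi R(\phi).$$

For a finite sequence $q=(q_1,\dots,q_m)$ with $q_k\ge1$, let $F(q)=F_m$, where

$$F_0=1,\qquad F_k=F_{k-1}+\theta(q_k)(F_{k-1}+q_k).\tag{14}$$

Note that $F_1=q_1$. If $\sigma_0\ge\sigma_1>\dots>\sigma_m$ and $q_k=\sigma_{k-1}/\sigma_k$, then (10) gives

$$F(q)=A\big((\sigma_0,\dots,\sigma_{m-1}),(\sigma_1,\dots,\sigma_m)\big).\tag{15}$$

**Theorem 4.2.** *For connected undirected networks with levels in $[1,\kappa]$, the following hold.*

*1) $R^*(\kappa)=\inf\{F(q):m\ge1,\ q_k\ge1,\ q_1\cdots q_m=\kappa\}$. This value is approached by rules that round the levels down to a finite grid.*

*2) $R^*(\kappa)=2\sqrt\kappa-1$ for $\kappa\le4$, and $R^*(\kappa)<2\sqrt\kappa-1$ for $\kappa>4$.*

*3) For $\kappa\ge4$ and $b=\sqrt{2\log_2\kappa}$,*

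$$\tfrac1{33}\,b\,2^b\le R^*(\kappa)\le b\,2^b.$$

*Proof:* 1) (Upper bound) Entries $q_k=1$ do not affect $F$ and may be deleted. Put $\sigma_0=\kappa$ and $\sigma_k=\sigma_{k-1}/q_k$, so that $\sigma_m=1$. Let $\phi$ round down to $\{\sigma_1,\dots,\sigma_m\}$.

If $\phi(s_i)=\sigma_k$, then Lemma 2.2 gives $|w_i(0)|\le s_iT^*\le\sigma_{k-1}T^*$. Apply Lemma 4.1 to the clipped network with $r_k=\sigma_{k-1}T^*$, ending the profile at the smallest clipped level that occurs. By (15) and the monotonicity of $A_k$, we obtain $R(\phi)\le F(q)$.

(Lower bound) Let $\phi$ be any rule, and fix $\lambda>1$. Starting from $r_1=\sigma_0=\kappa$, define

$$\sigma_k=\phi(r_k),\qquad r_{k+1}=\max\{1,\sigma_k/\lambda\}.$$

Stop at the first $m$ with $\sigma_m=1$. Such an $m$ exists because $r_k\le\max\{1,\kappa\lambda^{1-k}\}$ and $\phi(1)=1$. For $k<m$ we have $\sigma_{k+1}\le r_{k+1}<\sigma_k\le r_k$, so $(r,\sigma)$ is a profile.

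Take the graph of Lemma 4.2, and give class $k$ the original level $r_k$. Its clipped level is $\sigma_k$, and $T^*(\Lambda L\omega)=\Lambda$ by (5). Letting $\delta\downarrow0$ gives $R(\phi)\ge A(r,\sigma)$. Since $r_k\ge\sigma_{k-1}/\lambda$, (15) gives $A(r,\sigma)\ge F(q)/\lambda$, where the numbers $q_k=\sigma_{k-1}/\sigma_k$ have product $\kappa$. Now let $\lambda\downarrow1$.

2) The step $\Phi_q(F)=F+\theta(q)(F+q)$ of (14) is increasing in $F$. Direct calculation gives

$$\Phi_q(2\sqrt a-1)-(2\sqrt{aq}-1)=\frac{(\sqrt q-1)^2}{q+1}\Big[(\sqrt q+1)^2-2\sqrt{aq}\Big].\tag{16}$$

The bracket is nonnegative when $aq\le4$. For $\kappa\le4$, induction therefore gives $F_k\ge2\sqrt{q_1\cdots q_k}-1$, and hence $R^*\ge2\sqrt\kappa-1$. The rule $\phi(s)=s$ attains this value by Theorem 4.1.

For $\kappa>4$, choose $q\in(1,\kappa)$ with $(\sqrt q+1)^2<2\sqrt\kappa$, and put $a=\kappa/q$. By (15), linearity and Theorem 4.1, the sequence of $n$ entries $a^{1/n}$ has $F\le a^{1/n}(2\sqrt a-1)$. Append the entry $q$ and let $n\to\infty$. The right side of (16) is negative, so $R^*<2\sqrt\kappa-1$.

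3) Write $K=\log_2\kappa=b^2/2$, and note that $b\ge2$.

(Upper bound) Take $m=\lfloor b\rfloor$ and

$$\log_2q_k=\frac Km+k-\frac{m+1}2.\tag{17}$$

These numbers sum to $K$, and they are nonnegative because $m(m-1)\le2K$. From $F_1=q_1$ and $F_k\le2F_{k-1}+q_k$, we get

$$F(q)\le\sum_{k=1}^m2^{m-k}q_k=m\,2^{K/m+(m-1)/2}.$$

The exponent equals $b+\frac{(b-m)^2}{2m}-\frac12$, which is at most $b$.

(Lower bound) Let $q$ be any admissible sequence. Put $\theta_k=\theta(q_k)$, $\delta_k=\log_2(1+\theta_k)$ and $\Delta=\sum_k\delta_k>0$. Then $\theta_k\le\delta_k\le\min\{1,\theta_k/\ln2\}$. Expanding (14) gives

$$F(q)\ge\sum_k\theta_kq_k\prod_{l>k}(1+\theta_l)\ge(\ln2)\sum_k\delta_k\,2^{\log_2q_k+\sum_{l>k}\delta_l}.\tag{18}$$

Since $\ln q_k\le q_k-1$, we have $(1-\theta_k)\log_2q_k\le3\theta_k$, and hence $\log_2q_k\le\delta_k(\log_2q_k+3)$. Together with $\delta_k\le1$, this gives

$$\sum_k\delta_k\log_2q_k\ge K-3\Delta,\qquad \sum_k\delta_k\sum_{l>k}\delta_l\ge\frac{\Delta^2-\Delta}2.$$

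Jensen's inequality in (18), with weights $\delta_k/\Delta$, now yields

$$F(q)\ge2^{-7/2}(\ln2)\,\Delta\,2^{K/\Delta+\Delta/2}.$$

If $\Delta\ge b/2$, then $\Delta\,2^{K/\Delta+\Delta/2}\ge\frac b2\,2^b$, since $K/\Delta+\Delta/2\ge b$. If $\Delta<b/2$, the same bound holds because $\Delta\,2^{K/\Delta}$ decreases on $(0,K\ln2]$, and this interval contains $b/2$. Finally, $2^{-9/2}\ln2>1/33$. ∎

**Remark 4.1.** Apply the grid (17) to the nearly worst networks of Theorem 4.1. For $\kappa\ge4$ and any $\gamma<(2\sqrt\kappa-1)/(b2^b)$, we obtain a unit-weight network with $s_{\min}=1$, and initial states in $\mathcal X$, for which $T_\epsilon\ge\gamma T_\epsilon^\phi$. Thus lowering the levels can accelerate consensus by a factor $\kappa^{1/2-o(1)}$ without changing the domain of attraction. The exponent $1/2$ is optimal by Theorem 4.1.

## V. EXTENSIONS

### A. Directed Graph

Let the graph be directed and strongly connected. Let $p>0$ satisfy $p^TL=0$ and $p^T\mathbf 1=1$, and define $\mathcal X$ with $c=p^Tx_0$. By [1, Sec. V-B], every solution starting in $\mathcal X$ converges to $c\mathbf 1$.

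**Theorem 5.1.** *For every strongly connected network and every $\epsilon>0$, there is a constant $C$ such that, for all $x_0\in\mathcal X$,*

$$T_\epsilon\le\rho\,T^*+C\ln(2+T^*).$$

*For homogeneous levels, $|T_\epsilon-T^*|\le C$ on $\mathcal X$. The suprema in Theorem 4.1 and the value $R^*(\kappa)$ are unchanged when strongly connected directed graphs are admitted.*

*Proof:* Let $h^j$ be the vector of mean hitting times of $j$, and choose $H$ so large that (2) and (3) hold. The proofs of Lemma 2.2 and of (11) do not use symmetry. It remains to replace (7).

Write $\sigma=s_{\min}$ and $\kappa=s_{\max}/\sigma$. Let $M=\max_iw_i(0)$, let $j$ minimize $w(0)$, and put $\tau=D(0)/(2s_{\max})$. On $[0,\tau]$ we have $w_j(t)\le M-\sigma t$. Hence a positive maximum of $w_i-2\sigma h^j_i-M+\sigma t$ occurs at some $i\ne j$. There $x_i\ge c+2\sigma\ge\sigma$, so $\dot w_i\le-\sigma$. Lemma 2.1, together with the same argument for $-w$, gives

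$$D(\tau)\le D(0)-2\sigma\tau+4\sigma H=(1-1/\kappa)D(0)+4\sigma H.\tag{19}$$

Repeat this step while $D>8s_{\max}H$. Each step multiplies $D$ by at most $1-1/(2\kappa)$. The number of steps is therefore $n=O(\ln(2+D(0)))$, and $n\le1$ if $\kappa=1$. Summing (19) shows that they take time at most $D(0)/(2\sigma)+2Hn$.

The states in $\mathcal X$ with $D\le8s_{\max}H$ form a compact set. On it, $D(t)$ depends continuously on the initial state and decreases to zero. By Dini's theorem, the convergence is uniform.

Thus (7) holds with $E_\epsilon$ replaced by $C'\ln(2+D(t))$, or by a constant if $\kappa=1$. With (11), this gives the stated upper bounds, including those for the grid rules. The lower bound in (8) is proved as before. The lower bounds on the suprema and on $R^*$ persist because undirected graphs are included. ∎

### B. Input Saturations

For $c=0$, (4) is the input-saturated protocol $\dot w_i=-\mathrm{sat}_i((Lw)_i)$; see [12]. Formula (5) is then the minimum rendezvous time of agents on a line with speed limits $s_i$. The networks of Lemma 4.2 have $c=0$. Therefore (8) and Theorems 4.1, 4.2 and 5.1 also hold for this protocol, with the error measured by $\|Lw\|_\infty$. Clipping then means that some agents stay below their speed limits.

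## VI. NUMERICAL EXAMPLES

The following values are evaluated from the formulas above.

### A. Homogeneous Agents

Take a path of three agents with unit weights, $s=1$ and $x_0=(5,-3,4)$. Here $c=2$, so consensus fails. Every $U\in\mathcal U$ has $U_2\ge2$, and $U^*=(0,2,0)$. Theorem 3.1 gives $x^\infty=(3,1,2)$ and $T^*=1$.

### B. Heterogeneous Agents

For the levels $\{1,2,3,4\}$, the worst-case slowdown is $93/35\approx2.66$. For arbitrary levels in $[1,2^{15}]$, it is about $361$. Rounding down to the grid $\{1,2^5,2^9,2^{12},2^{14}\}$ reduces it to at most $F(2,4,8,16,32)<117$.

## VII. CONCLUSIONS AND FUTURE WORK

On a fixed, connected, undirected graph, the standard algorithm makes nearly optimal use of identical saturated sensors. With levels of ratio at most $\kappa$, its worst-case slowdown in the domain of attraction is $2\sqrt\kappa-1$. Rounding the levels down to a sparse grid reduces this to $\kappa^{o(1)}$, and no other clipping rule does better than such grids.

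Three questions remain open.

1) The lower bound in Theorem 4.2 covers rules that depend only on an agent's own level. Protocols with memory, or with knowledge of the neighbors' levels, may do better.
2) For heterogeneous agents, we have not treated initial states outside $\mathcal X$.
3) The potential (4) needs a fixed Laplacian, so time-varying graphs require another method.

## APPENDIX: PROOF OF LEMMA 4.2

We build a graph in which each class is influenced mainly by the preceding one, and show that it follows the motion described after (9).

*Step 1: The graph.* Fix an integer $Q\ge2$ with

$$3(m-1)r_1/Q<\min\{r_m,\sigma_m\delta\}.\tag{20}$$

Take the path with nodes $1,\dots,m,m',\dots,1'$. The edges $\{k,k+1\}$ and $\{k',(k+1)'\}$ have weight $Q^{m-k}$, and $\{m,m'\}$ has weight $1$. Class $k$ is $\{k,k'\}$, and $\omega_k=-\omega_{k'}=r_k$.

For the unit-weight version, replace each of $k$ and $k'$ by a layer of $Q^{m-k}$ nodes, and join consecutive layers completely.

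Let $w(0)=\Lambda\omega$, where $\Lambda r_1\ge\sigma_1$. Then $c=0$. By symmetry and uniqueness of solutions, $w$ is constant on each layer and $w_{k'}=-w_k$. Write $w_{m+1}=w_{m'}$. In both graphs, for $2\le k\le m$,

$$x_k=Q^{m-k+1}(w_k-w_{k-1})+\gamma_k(w_k-w_{k+1}),\qquad0<\gamma_k\le Q^{m-k}.$$

By Lemma 2.2, $D(t)\le2\Lambda r_1$. Put $\eta=3\Lambda r_1/Q$. If $w_{k-1}-w_k\ge\eta$, then $x_k\le-\Lambda r_1\le-\sigma_k$. Hence

$$w_{k-1}-w_k\ge\eta\quad\Longrightarrow\quad\dot w_k=\sigma_k.\tag{21}$$

*Step 2: A lower bound on each class.* Let $t_k$ and $A_k$ belong to the profile $(\Lambda r,\sigma)$, and define

$$z_k(t)=\min\{\Lambda r_k+\sigma_kt,\ \sigma_k(A_k-t)\}.$$

The first expression is the minimum for $t\le t_k$, and the second for $t\ge t_k$. We prove by induction that

$$w_k(t)\ge z_k(t)-(k-1)\eta\qquad\text{for all }t\ge0.\tag{22}$$

For $k=1$, this follows from $\dot w_1\ge-\sigma_1$. For $k\ge2$, let $f=z_k-(k-1)\eta-w_k$, so that $f(0)\le0$.

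On $[0,t_k]$ we have $z_k(t)\le\Lambda r_{k-1}+\sigma_{k-1}t$. By (9), we also have $z_k(t)\le\sigma_{k-1}(A_{k-1}-t)$. Thus $z_k\le z_{k-1}$ on this interval. If $f>0$ there, the induction hypothesis gives $w_{k-1}-w_k>\eta$, and (21) gives $\dot f=0$.

After $t_k$, we have $\dot f=-\sigma_k-\dot w_k\le0$. Lemma 2.1 therefore gives $f\le0$, which proves (22).

*Step 3: The settling time.* At time $T_\epsilon$, (3) gives $2w_m\le D\le\epsilon H$. By (22) and (20), for all large $\Lambda$,

$$z_m(T_\epsilon)\le(m-1)\eta+\epsilon H/2<\Lambda\min\{r_m,\sigma_m\delta\}.$$

The first expression in $z_m$ is at least $\Lambda r_m$, so the minimum is the second. Hence $A_m-T_\epsilon<\Lambda\delta$. Since $A_m=\Lambda A(r,\sigma)$, the lemma follows. ∎

## REFERENCES

[1] Y.-H. Lim and H.-S. Ahn, "Consensus with output saturations," arXiv:1606.05980, 2016.

[2] Q. Wang and C. Sun, "Conditions for consensus in directed networks of agents with heterogeneous output saturation," *IET Control Theory Appl.*, vol. 10, 2016.

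[3] Y. Xu, E. Morella Violeta, and H. García de Marina, "Shifted interaction functions: A unified framework for imperfect actuation and sensing in consensus networks," arXiv:2611.10582, 2026.

[4] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[5] M. Li, H. Wang, and D. Li, "From control to opinion dynamics: Signum consensus protocol on arbitrary weighted directed graphs," arXiv:2509.06080, 2025.

[6] C. Hu and Z. Chen, "Distributed MIN-MAX optimization application to time-optimal consensus: An alternating projection approach," arXiv:1406.2459, 2014.

[7] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

[8] L. Ballotta and V. Gupta, "Faster consensus via a sparser controller," arXiv:2302.01021, 2023.

[9] J. Wei, A. R. F. Everts, M. K. Camlibel, and A. J. van der Schaft, "Consensus problems with arbitrary sign-preserving nonlinearities," arXiv:1508.02080, 2015.

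[10] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM J. Discrete Math.*, vol. 6, 1993.

[11] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, vol. 30, 2009.

[12] Y. Li, J. Xiang, and W. Wei, "Consensus problems for linear time-invariant multi-agent systems with saturation constraints," *IET Control Theory Appl.*, vol. 5, 2011.
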